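# The Inverse-Proportion Law for Group Errors in Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the proportion $\varepsilon_g$ of a group controls its late training error when every layer of a network is trained. The analysis covers residual networks and transformers, trained by gradient flow, gradient descent or reshuffled minibatch SGD with a constant step $h$. It assumes no homogeneity and no model for the data. A network and a training set determine a finite list of *regimes*, and every run that reaches a small enough loss ends in one of them. The list does not depend on the proportions, the step size or the initialization. Outside a null set of group temperatures, each regime assigns to group $g$ a fixed share $\kappa_g$ of the loss, however rare the group is. This share is a logarithmic derivative of the margin. For ReLU networks, the error of the group at almost all large times $t$ is

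$$\frac{\kappa_g+o(1)}{\varepsilon_g\,h\,t\;L^2\gamma^{2/L}(\log t)^{2-2/L}},$$

where $\gamma\|w\|^L$ is the growth of the margin in that regime. We deduce a dichotomy for identifying minority groups from their errors, and a reweighting rule that balances them.

## 1 Introduction

A classifier trained by empirical risk minimization tends to learn the examples that agree with a spurious correlation faster than those that contradict it. Several remedies rely on this gap. Just Train Twice (Liu et al., 2021) uses the errors of a first model to locate the minority, and other methods rebalance the groups (Idrissi et al., 2022; Kirichenko et al., 2023).

Lompo & Kenfack proposed a formula for the gap. For a linear classifier on frozen features, under a linear model of spurious correlation, they state that the error of a group of proportion $\varepsilon$ behaves like $\kappa/(\varepsilon ht)$, with $\kappa$ independent of $\varepsilon$. Their aim is to justify group identification. Methods such as Just Train Twice, however, train the whole network. The features then depend on $\varepsilon$, and nothing obvious prevents $\kappa$ from being an arbitrary function of it.

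In this work we prove that the law survives feature learning. Changing the proportions can move a run from one regime to another in a finite list, and it has no other effect on $\kappa$. The reason is an identity: the share of the loss carried by a group is the derivative of the log-margin with respect to that group's temperature. We prove it at infinity in parameter space, where a general network has no limiting max-margin problem to appeal to.

## 2 Problem Setup

A training set of $n$ examples is split into nonempty groups $\mathcal G_1,\dots,\mathcal G_K$, with $K\ge2$. Groups may be single examples. A network with weights $w\in\mathbb R^P$ outputs logits $f(x,w)$.

Group $g$ has a *proportion* $\varepsilon_g>0$, with $\sum_g\varepsilon_g=1$, and a *temperature* parameter $a_g$. We set $a_1=0$ and take $a=(a_2,\dots,a_K)$ in $A=[-B,B]^{K-1}$, for an arbitrary fixed $B>0$. On $\mathcal G_g$ the prediction is $p(x,w)=\mathrm{Softmax}(e^{a_g}f(x,w))$. The loss and the group errors are

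$$\mathcal L(w)=\sum_g\varepsilon_g\,\mathbb E_{\mathcal G_g}[-\log p_y(x,w)],\qquad \mathcal E_g(w)=\mathbb E_{\mathcal G_g}[1-p_y(x,w)].$$

Ordinary training has $a=0$ and $\varepsilon_g=|\mathcal G_g|/n$. Other proportions correspond to replicating or reweighting groups.

An index $i$ denotes an example $(x,y)\in\mathcal G_g$ together with a wrong class $y'$. We write

$$m_i=f_y(x,w)-f_{y'}(x,w),\qquad \pi_i=p_{y'}(x,w),\qquad c_i=e^{a_g},\qquad \bar\omega_i=\varepsilon_g/|\mathcal G_g|.$$

**Assumption 2.1 (Tame network).** *Each margin $m_i$ is locally Lipschitz and comes with nonempty sets $D_i(w)\subset\mathbb R^P$ of admissible gradients, such that:*

1. *all the $m_i$ and $D_i$ are definable in one o-minimal structure containing $\exp$;*
2. *along any absolutely continuous curve $\sigma$, for almost every $t$, we have $\frac{d}{dt}m_i(\sigma(t))=\langle d,\dot\sigma(t)\rangle$ for all $d\in D_i(\sigma(t))$;*
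3. *the elements of $D_i(w)$ are bounded by a polynomial in $\|w\|$.*

This holds for finite compositions of affine layers, residual connections, ReLU, GELU, SiLU, max-pooling, softmax attention, and layer normalization with a positive stabilizer. One takes for $D_i$ the outputs of backpropagation. Condition 1 follows from Wilkie (1996) and Speissegger (1999), condition 2 from Bolte & Pauwels (2021), and condition 3 holds layer by layer.

We call the network *semialgebraic* if the $m_i$ and $D_i$ are. ReLU networks with biases, residual connections, pooling and layer normalization are semialgebraic.

**Definition 2.2 (Run).** *A run with step size $h>0$ is a locally Lipschitz curve satisfying, almost everywhere and with measurable $d_i$,*

$$\dot w^t=h\sum_i\omega_i(t)\,c_i\,\pi_i(w^{\underline t})\,d_i(t),\qquad d_i(t)\in D_i(w^{\underline t}).\tag{1}$$

*For gradient flow, $\underline t=t$, $\omega_i=\bar\omega_i$, and we set $b=1$. For SGD with $b$ batches per epoch, $\underline t=\lfloor t\rfloor$, the functions $\omega_i\ge0$ and $d_i$ are constant during each step, and $\omega_i$ has mean $\bar\omega_i$ over each epoch. Gradient descent is SGD with $b=1$.*

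**Definition 2.3 (Fitting).** *A run fits if, at one time $t$ (an integer for SGD),*

$$\mathcal L(w^t)\le\min\{\mathcal L_*,\,(2+\|w^t\|)^{-\nu}\}.$$

Both constants are fixed in Appendix E. The exponent $\nu$ depends only on the network, the data and $B$. The threshold $\mathcal L_*>0$ may also depend on $a,\varepsilon,h,b$. The condition plays the role of the separability hypothesis in the implicit bias literature. It holds whenever the smallest margin tends to infinity faster than $\log\|w^t\|$. If the last layer is linear, any weights that separate the data satisfy it once that layer is scaled up.

A limit holds *at almost all times* if it holds as $t\to\infty$ within a set $\mathcal T$ such that $\frac1{\log T}\int_{\mathcal T\cap[1,T]}dt/t\to1$.

## 3 Related Works

**Learning speed.** For linear classifiers on generic separable data, Soudry et al. (2018) show that the losses of support vectors decay like $1/t$, in proportion to their SVM multipliers. Together with the group-wise formula of Lompo & Kenfack, this is the closest precedent for our law. For homogeneous networks, Lyu & Li (2020) determine the *total* loss up to constant factors, and Ji & Telgarsky (2020) prove directional convergence and alignment. Cai et al. (2025) extend the rate to near-homogeneous networks, a class that excludes normalization and softmax attention. LaBonte & Muthukumar (2026) analyze spurious feature learning in the XOR model. We know of no earlier exact group-wise asymptotics for general deep networks.

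**Weights and temperatures.** Byrd & Lipton (2019) observed that the effect of importance weights fades during training. Xu et al. (2021) studied this for linear and homogeneous models. Kini et al. (2021) and Lu et al. (2022) use group temperatures because these do change the limiting margins. Formula (3) below links the two interventions.

**Tame geometry.** Comparing a potential with a function of the radius, and showing that the ratio has finitely many asymptotic critical values, is the method of Kurdyka, Mostowski & Parusiński (2000). Do et al. (2026a, 2026b) prove directional convergence and non-oscillation for definable gradient flows. Our Lemma B.1 is a quantitative Sard argument in the style of Yomdin (1983). That multipliers are generically unique, and are derivatives of a value function, is classical in finite-dimensional optimization (see Spingarn & Rockafellar, 1979). Appendix D follows the idea of tracking subgradient iterates near strata (Lai & Song, 2025; Chzhen & Schechtman, 2026), and proves the version that we need.

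## 4 Main Results

The *share* of group $g$ is

$$s_g(w)=\varepsilon_g\,\mathcal E_g(w)/\mathcal L(w).$$

The shares sum to $1+o(1)$ as the loss vanishes. Errors are inversely proportional to $\varepsilon_g$ exactly when shares do not depend on $\varepsilon$.

**Theorem 4.1.** *Under Assumption 2.1, for each $a\in A$ there is a finite list of regimes $(\varphi_j,\Lambda_j)_{1\le j\le J}$ that does not depend on $\varepsilon$, $h$, the batches or the initialization. Each $\Lambda_j$ is a compact set of probability vectors. Each $\varphi_j(r)$ is defined for large $r$, increases to infinity, and satisfies $r\varphi_j'/\varphi_j\to L_j\in[0,\infty)$. The list is ordered by $\lim\varphi_{j+1}/\varphi_j>1$, and it has the following properties.*

**(i) Selection.** *For every run that fits, there is a $j$ such that*

$$\log\frac1{\mathcal L(w^t)}\sim\varphi_j(\|w^t\|)\to\infty,$$

*and $\operatorname{dist}(s(w^t),\Lambda_j)\to0$ at almost all times.*

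**(ii) Rate.** *If $L_j>0$, then at almost all times*

$$\mathcal L(w^t)\sim\frac1{h\,t\,G_j(\log t)},\qquad G_j=(\varphi_j'\circ\varphi_j^{-1})^2.\tag{2}$$

**(iii) Shares.** *There is a closed definable set $A_0\subset A$ of dimension at most $K-2$ such that, for $a\notin A_0$, each $\Lambda_j$ is a single point $\kappa^j$. Near such an $a$, the list has the form $\varphi_j(r;a)=e^{\psi_j(r)+\zeta_j(a)}$ with $\zeta_j$ of class $C^1$, and*

$$\kappa^j_g=\frac{\partial\log\varphi_j}{\partial a_g}\qquad(g\ge2).\tag{3}$$

**(iv) Semialgebraic networks.** *For these, one can take $\varphi_j(r)=\gamma_jr^{L_j}$ with $\gamma_j>0$ and $L_j$ a positive rational. Moreover, every gradient flow whose loss tends to zero fits.*

**(v) Smooth flows.** *For gradient flow with $C^1$ margins and $D_i=\{\nabla m_i\}$, the limits in (i) and (ii) hold without excluding any times.*

Along a run, $\log(1/\mathcal L)$ equals the smallest margin $\min_ic_im_i$ up to a bounded error. So $\varphi_j(r)$ is the margin reached at weight norm $r$, and $L_j$ is an effective degree of homogeneity. The set $A_0$ is null, and for two groups it is finite.

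**Corollary 4.2 (Inverse-proportion law).** *Let $a\notin A_0$. A fitting run whose regime has $L_j>0$ satisfies, at almost all times,*

$$\mathbb E_{\mathcal G_g}\big[1-p_y(x,w^t)\big]=\frac{\kappa^j_g+o(1)}{\varepsilon_g\,h\,t\,G_j(\log t)}.\tag{4}$$

*For a semialgebraic network this applies to every fitting run, with $G_j(x)=L_j^2\gamma_j^{2/L_j}x^{2-2/L_j}$.*

*Proof.* Insert (i)–(iv) into $\mathcal E_g=s_g\mathcal L/\varepsilon_g$. □

For some architectures the temperatures can be absorbed into the data.

**Corollary 4.3 (Plain cross-entropy).** *Consider a ReLU network without biases or normalization, with residual connections and pooling allowed. Take any training set, and multiply the inputs of each group $g\ge2$ by $e^{a_g}$, where $a$ is drawn from any density on $A$. With probability one, (4) holds for the untempered loss, simultaneously for all proportions and all fitting runs.*

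*Proof.* Multiplying an input by $c>0$ multiplies its logits and their backpropagated gradients by $c$. The rescaled problem is therefore the original one at temperature $a$, and $a\notin A_0$ almost surely. □

The proof of Theorem 4.1 is in the Appendix.

## 5 Impact on Group Identification and Rebalancing

Take two groups, and let $\varepsilon$ be the minority proportion.

**Corollary 5.1 (A dichotomy for identification).** *Let $a\notin A_0$. There is $\varepsilon_0>0$ such that, for every $\varepsilon$ and every fitting run, the ratio $\mathcal E_{\min}/\mathcal E_{\mathrm{maj}}$ has a limit in $[0,\infty]$ at almost all times. This limit is either $0$ or at least $\varepsilon_0(1-\varepsilon)/\varepsilon$.*

*Proof.* By (i) and (iii), the limit is $\frac{1-\varepsilon}{\varepsilon}\frac{\kappa}{1-\kappa}$ with $\kappa=\kappa^j_{\min}$. Let $\varepsilon_0$ be the least positive $\kappa^j_{\min}$ in the list, or $1$ if there is none. □

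A rare minority thus stands out by a factor of order at least $1/\varepsilon$, or it ends up with a negligible error compared with the majority. Its limiting ratio exceeds one exactly when $\kappa^j_{\min}>\varepsilon$.

By (4), the worst-group error in regime $j$ is proportional to $\max_g\kappa^j_g/\varepsilon_g$. This quantity is at least $1$, with equality only for $\varepsilon=\kappa^j$. Equal proportions are therefore optimal only when the shares are equal. The shares can be measured during training, which suggests using them as new proportions. Doing so may change the regime, but only in one direction.

**Corollary 5.2 (Train finitely many times).** *Let the network be semialgebraic, $a\notin A_0$ and $\eta\in(0,1)$. Given a fitting run with regime $j$, switch between two epochs to $\varepsilon_g=(1-\eta)\kappa^j_g+\eta/K$ and keep training. If the switch is late enough, the new run fits and has a regime $j'\ge j$. Repeating this, one has $j'=j$ after at most $J$ switches. The worst-group error is then, at almost all times, within a factor $1/(1-\eta)+o(1)$ of the best that any proportions give in that regime.*

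*Proof.* Write $\varphi_j=e^{\psi+z_\infty}$, as in Appendix C. The switch changes $\log(1/\mathcal L)\sim\gamma_j\|w\|^{L_j}$ by a bounded amount. After a late switch the run therefore fits, and $z=\log\log(1/\mathcal L)-\psi(\|w\|)$ is close to $z_\infty$. Choose $z_*<z_\infty$ such that $[z_*,z_\infty)$ misses the finite set $\mathrm{Crit}_\psi(a)$. Lemma E.1 gives $\liminf z\ge z_*$ for the new run, which excludes every regime below $j$. If $j'=j$, then $\kappa^j_g/\varepsilon_g\le1/(1-\eta)$ in (4). □

## 6 Examples

Each example uses gradient flow, two classes and one example per group.

**Frozen features.** Let $m_1=w_1$ and $m_2=w_2$. Integrating (1) gives $\mathcal E_1\sim1/(\varepsilon_1ht)$ and $\mathcal E_2\sim e^{-2a}/(\varepsilon_2ht)$. The margin at norm $r$ is $\varphi=r(1+e^{-2a})^{-1/2}$. Formula (3) gives $\kappa_2=e^{-2a}/(1+e^{-2a})$, and (4) returns the same errors.

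**Identification can be reversed.** Let $m_1=w_1$ and $m_2=w_2w_3$, with $w_2=w_3>0$ initially. The majority uses a skip connection and the minority uses a two-layer path. Integration gives

$$\mathcal E_1\sim\frac1{\varepsilon_1ht},\qquad \mathcal E_2\sim\frac1{2e^a\varepsilon_2ht\log t}.$$

Thus $\kappa_2=0$ at every temperature, and both cases of Corollary 5.1 occur.

**The exceptional set is necessary.** Let $m_1=m_2=w$. At $a=0$ the two errors are equal, so the shares tend to $\varepsilon$ and cannot lie in a finite list. This happens when two examples with the same label switch off all hidden ReLUs and only an output bias learns. It persists under perturbation of the inputs. For general architectures, generic inputs therefore cannot replace generic temperatures.

## 7 Discussion

The results concern training errors on a fixed finite set of examples. They do not cover test errors, or the continuous margin densities used in the appendix of Lompo & Kenfack. They do not say which regime is selected or when the asymptotics set in, and both may depend on $\varepsilon$.

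For networks that are not semialgebraic, such as transformers, the statements on shares hold for every fitting run. The absolute rate (2) also requires the margin to grow at least like a power of the norm. Whether the excluded times can be removed for SGD remains open.

## 8 Conclusion

The factor $1/(\varepsilon ht)$ does not depend on frozen features or on a particular model of spurious correlation. At generic temperatures, a tame network has finitely many ways to divide its late training loss among groups. Each division is the gradient of a log-margin, and the proportions can only choose among them.

# Appendix

## A Table of Contents

Appendix B defines a space of states that contains all proportions at once. Appendix C builds the list of regimes from this space and proves (3), without reference to any run. Appendix D groups the steps of a run into ascent steps between states. Appendix E proves Theorem 4.1.

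## B Notations and Preliminaries

We use the following standard facts (van den Dries & Miller, 1996).

- Sets described by first-order formulas in definable sets are definable. Definable subsets of $\mathbb R$ are finite unions of intervals, where points count as intervals.
- Definable functions of one variable are piecewise $C^2$ and monotone.
- Definable sets and maps admit $C^1$ cell decompositions. Definable families of nonempty sets admit definable selections.
- The frontier $\overline X\setminus X$ of a nonempty definable set has smaller dimension than $X$.
- The numbers of pieces above are bounded within a definable family.

Dots denote derivatives along a curve, and $\mathbb B$ denotes a closed ball. Constants $C$ depend only on the network, the data and $B$, and on any scale $\psi$ under discussion. In Appendices D and E they may also depend on $h$ and $b$.

**Lemma B.1.** *Consider a definable family of sets $X$, carrying a real function $W$ and bounded vector functions $Y_1,\dots,Y_k$, all definable in the family. There is an $M$, common to the family, with two properties. First, $W(X)$ is a union of at most $M$ intervals. Second, if $\alpha_j\ge0$ and $|\dot W|\le\sum_j\alpha_j\|\dot Y_j\|$ almost everywhere along every definable curve in $X$, then*

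$$\operatorname{Leb}W(X)\le M\sum_j\alpha_j\operatorname{diam}Y_j(X).$$

*Proof.* For each $\tau\in W(X)$, select definably a point $x(\tau)\in X$ with $W(x(\tau))=\tau$. Split $W(X)$ into boundedly many intervals on which all coordinates of the $Y_j(x(\tau))$ are monotone. Integrate $1\le\sum_j\alpha_j\|\dot Y_j\|$ on each. □

### B.1 States

Write

$$r=\|w\|,\quad R=2+r,\quad u=w/r,\quad F=-\log\mathcal L,\quad U=\log F,\quad q_i=\bar\omega_i\pi_i/\mathcal L,\quad\lambda_i=c_iq_i.$$

Then $s_g=\sum_{i\in g}q_i$ and $\sum_iq_i\le1$. As a function of $(m,a,\varepsilon)$, $F$ is smooth and $\partial F/\partial m_i=\lambda_i$.

Some $\varepsilon_g$ is at least $1/K$, so $F\le C+e^B\max_i|m_i|$. We can therefore fix an integer $N\ge1$ such that, for all $w,a,\varepsilon$,

$$F\le R^N,\qquad \|d\|\le R^N\ \text{ for all }d\in D_i(\mathbb B(w,2)).\tag{5}$$

In particular $m_i$ is $R^N$-Lipschitz on that ball, and large $F$ forces large $r$.

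A *state* consists of a triple $(w,a,\varepsilon)$ with $F\ge\max_g\varepsilon_g^{-2}$, together with, for each $i$ and $0\le k\le P$,

$$w_{ik}\in\mathbb B(w,R^{-N-1}),\qquad d_{ik}\in D_i(w_{ik}),\qquad \mu_{ik}\ge0,\quad\textstyle\sum_k\mu_{ik}=1.$$

Its *velocity* is $v=\sum_i\lambda_i\bar d_i$, where $\bar d_i=\sum_k\mu_{ik}d_{ik}$. By Carathéodory's theorem, the possible velocities form the convex set

$$V(w)=\sum_i\lambda_i\operatorname{conv}D_i\big(\mathbb B(w,R^{-N-1})\big).$$

The set $\Omega$ of states is definable. On it $\bar\omega_i\ge1/(n\sqrt F)$, so every example satisfies

$$-\log p_y\le n\sqrt F\,e^{-F}.\tag{6}$$

Hence $\sum_gs_g\to1$ as $F\to\infty$ in $\Omega$. Below, $s\cdot a=\sum_{g\ge2}s_ga_g$.

**Lemma B.2.** *There is a definable vector function $\xi$ with $\|\xi\|\le C/R$ such that, almost everywhere along every definable curve of states,*

$$|\dot m_i-\langle\bar d_i,\dot w\rangle|\le C\|\dot\xi\|,\tag{7}$$

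$$\Big|\dot U-\frac{\langle v,\dot w\rangle}F-s\cdot\dot a\Big|\le C\|\dot\xi\|+\frac C{\sqrt F}\big(\|\dot a\|+\|\dot\varepsilon\|\big).\tag{8}$$

*Proof.* Let $\xi$ consist of $1/R$, the vectors $\xi_{ik}=R^N(w_{ik}-w)$, and the numbers $\xi'_{ik}=m_i(w_{ik})-m_i(w)$. Each has norm at most $1/R$. The chain rule along $w_{ik}$ gives

$$\dot m_i-\langle d_{ik},\dot w\rangle=\langle d_{ik},\dot w_{ik}-\dot w\rangle-\dot\xi'_{ik}.$$

Also $R^N(\dot w_{ik}-\dot w)=\dot\xi_{ik}+NR\,\xi_{ik}\frac d{d\tau}(1/R)$. Averaging over $k$ proves (7). This part uses no condition on $a$, $\varepsilon$ or $F$.

Next, $|\partial F/\partial\varepsilon_g|\le1/\varepsilon_g\le\sqrt F$ and $\partial F/\partial a_g=\sum_{i\in g}q_ic_im_i$. Since $\pi_i=p_ye^{-c_im_i}$,

$$c_im_i-F=-\log q_i+\log\bar\omega_i+\log p_y.$$

With (6), this gives $q_i|c_im_i-F|\le C\sqrt F$. Therefore $\partial F/\partial a_g=Fs_g+O(\sqrt F)$. Expanding $\dot U=\dot F/F$ and using (7) proves (8). □

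### B.2 Scales

A *scale* is a definable function $\psi(r)\to\infty$ with $\psi=O(\log r)$. For large $r$ it is $C^2$ with $\psi'>0$, and

$$r\psi'\to L\in[0,\infty),\qquad r\psi''/\psi'\to-1.\tag{9}$$

Both limits exist by monotonicity. If the second were below $-1$, then $\psi$ would be bounded. If it were above $-1$, then $\psi$ would grow at least like a power.

Given a scale, we attach to each state

$$z=U-\psi(r),\qquad \hat v=\frac v{F\psi'(r)}.$$

**Lemma B.3.** *For every $z_0$, the states with $z\ge z_0$ satisfy $\|\hat v\|\ge1-o(1)$, uniformly as $r\to\infty$.*

*Proof.* Otherwise there are $\eta>0$ and a definable curve of states, parametrized by all large $r$, on which $z\ge z_0$ and $\|\hat v\|\le1-2\eta$. The functions $\xi,a,\varepsilon,u$ are bounded and definable, so their derivatives are integrable near infinity. The function $r\|\dot u\|$ has a limit, which must then be $0$. Hence $\|\dot w\|\to1$. By (8), $\dot U\le(1-\eta)\psi'$ up to an integrable term. This forces $z\to-\infty$, a contradiction. □

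## C The Finite List of Regimes

### C.1 Finitely Many Scales

Let $\Omega_r$ be the set of states with $\|w\|=r$ and $r\|v\|\le(N+1)F$.

**Lemma C.1.** *There is a finite set $\Psi$ of scales, with pairwise unbounded differences, such that every state in $\bigcup_r\Omega_r$ with $F$ large satisfies $|U-\psi(r)|\le C$ for some $\psi\in\Psi$. For a semialgebraic network, the scales can be taken to be $L\log r$ with $L$ a positive rational.*

*Proof.* **Step 1: General networks.** On $\Omega_r$, inequality (8) gives

$$|\dot U|\le C(\|\dot u\|+\|\dot\xi\|+\|\dot a\|+\|\dot\varepsilon\|).$$

By Lemma B.1, $U(\Omega_r)$ consists of boundedly many intervals of bounded length. For large $r$, their midpoints are finitely many definable functions of $r$, with values in $[0,N\log R]$. Discard the bounded ones. Among the others, keep one from each class modulo bounded differences.

**Step 2: Semialgebraic networks.** Put $\tilde m_i=c_im_i$ and $H=\min_i\tilde m_i$. From $\mathcal L\le Ce^{-H}$ and (6), we have $|H-F|\le C\log F$ on states with $F$ large. Also $q_i\le\min(1,e^{F-\tilde m_i})$. Treat the cases $\tilde m_i\le2H$ and $\tilde m_i>2H$ separately. It follows that states in $\Omega_r$ with $F$ large satisfy

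$$H\ge1,\qquad0\le q_i\le4(H/\tilde m_i)^2,\qquad\textstyle\sum_iq_i\ge\frac12,\qquad r\|v\|\le(N+2)H.\tag{10}$$

Now forget $\varepsilon$, and regard the $q_i$ and the numbers $e^{a_g}\in[e^{-B},e^B]$ as free coordinates, subject to (10) and $\|w\|=r$. This defines a semialgebraic family $\Omega'_r$. Along its curves, (7) gives

$$\Big|\sum_iq_i\dot{\tilde m}_i/H\Big|\le C(\|\dot u\|+\|\dot\xi\|+\|\dot c\|).$$

On the other hand,

$$\frac{\dot{\tilde m}_i}H=\frac{\tilde m_i}H\,\frac d{d\tau}\log H-\Big(\frac{\tilde m_i}H\Big)^2\frac d{d\tau}\frac H{\tilde m_i}.$$

Multiply by $q_i$ and sum. By (10), the derivative of $\log H$ is at most a constant times the speed of the bounded functions $u,\xi,c,H/\tilde m_i$. Lemma B.1 shows that $\log H(\Omega'_r)$ consists of boundedly many intervals of bounded length.

The endpoints of $H(\Omega_r')$ are semialgebraic in $r$, so each is asymptotic to a constant times a rational power of $r$. Each scale from Step 1 is therefore $L\log r+O(1)$ with $L$ rational. Since it tends to infinity, $L>0$, and we replace it by $L\log r$. □

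### C.2 Shares as Derivatives

For any scale $\psi$, let $Z_\psi$ be the set of finite limits of $(a,z,s)$ along sequences of states with

$$r\to\infty,\qquad\|\hat v-u\|\to0.$$

This set is closed and definable, and its $s$-components are probability vectors. The proportions may vary along the sequences, so $Z_\psi$ does not depend on $\varepsilon$. Put

$$\Lambda_\psi(a,z)=\{s:(a,z,s)\in Z_\psi\},\qquad\mathrm{Crit}_\psi(a)=\{z:\Lambda_\psi(a,z)\ne\emptyset\}.$$

**Proposition C.2.** *Every $C^1$ curve in $Z_\psi$ satisfies $\dot z=s\cdot\dot a$.*

*Proof.* Let the curve pass through $(a^0,z^0,s^0)$ at $\tau=0$, and put $W=z-s^0\cdot a$. We show that $W(\tau)-W(0)=o(\tau)$.

**Step 1: A bound at finite radius.** Let $X$ be the set of states with

$$\|w\|=r,\quad\|\hat v-u\|\le\eta,\quad\|a-a^0\|\le\eta_1,\quad\|s-s^0\|\le\eta_2,\quad|z-z^0|\le1.$$

This is a definable family in $(r,\eta,\eta_1,\eta_2)$. On $X$ the radius is constant, so $\langle v,\dot w\rangle/F=r\psi'(r)\langle\hat v-u,\dot u\rangle$. By (8) and (9),

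$$|\dot W|\le C\eta\|\dot u\|+\eta_2\|\dot a\|+C\|\dot\xi\|+CF^{-1/2}(\|\dot a\|+\|\dot\varepsilon\|).$$

Here $F\ge e^{\psi(r)+z^0-1}\to\infty$ and $\|\xi\|\le C/R$. By Lemma B.1, $W(X)$ is a union of at most $M$ intervals of total length at most $C(\eta+\eta_1\eta_2)+o(1)$ as $r\to\infty$.

**Step 2: Passing to the limit.** For small $\tau$, choose $\eta_1=O(|\tau|)$ and $\eta_2=o(1)$ so that the arc between $0$ and $\tau$ satisfies the last three constraints strictly. Take $M+1$ equally spaced numbers from $W(0)$ to $W(\tau)$. Each is a value of $W$ on the arc. By the definition of $Z_\psi$, each lies within $\eta$ of $W(X)$ for an unbounded set of radii $r$. That set is definable, so it contains all large $r$.

For large $r$, two of the $M+1$ numbers therefore lie within $\eta$ of the same interval. Hence

$$|W(\tau)-W(0)|/M\le2\eta+C(\eta+\eta_1\eta_2)+o(1).$$

Let $r\to\infty$ and then $\eta\to0$. We obtain $|W(\tau)-W(0)|\le CM\eta_1\eta_2=o(\tau)$. □

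**Corollary C.3.** *The set $\mathrm{Crit}_\psi(a)$ is finite for every $a$. Outside a closed definable set of dimension at most $K-2$, its elements are locally $C^1$ functions $\zeta(a)$, and $\Lambda_\psi(a,\zeta(a))$ is the single probability vector with $s_g=\partial\zeta/\partial a_g$ for $g\ge2$.*

*Proof.* An infinite $\mathrm{Crit}_\psi(a)$ would contain an interval. Definable selection would give a $C^1$ curve in $Z_\psi$ with $\dot a=0$ and $\dot z=1$, contradicting Proposition C.2.

Cell decomposition now gives the functions $\zeta$ on finitely many open cells, whose complement in $A$ has dimension at most $K-2$. In such a cell, consider the set of $a$ for which some $s\in\Lambda_\psi(a,\zeta(a))$ has $(s_g)_{g\ge2}\ne\nabla\zeta(a)$. If this set had interior, we could select such an $s(a)$ of class $C^1$ on a ball. Proposition C.2 along coordinate lines would give a contradiction. So the set has dimension at most $K-2$, and so does its closure. □

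**The list.** The regimes at temperature $a$ are the pairs

$$\varphi=e^{\psi+z},\qquad\Lambda=\Lambda_\psi(a,z),\qquad\text{for }\psi\in\Psi,\ z\in\mathrm{Crit}_\psi(a).$$

There are finitely many. The ratio of two distinct functions $\varphi$ has a limit in $[0,\infty]\setminus\{1\}$, which orders the list. Corollary C.3 proves part (iii) of Theorem 4.1, with $A_0$ the union of the exceptional sets over $\psi\in\Psi$. Lemma C.1 proves the first sentence of (iv).

## D From Training Steps to Ascent Steps

A single step on a nonsmooth network can increase the loss. We show that suitable windows of steps decrease it at the expected rate. The symbol $\Delta_I$ denotes the increment over an interval $I$. Put $Q=3P+1$.

### D.1 A Chain Rule for Chords

**Lemma D.1.** *There are $C$ and $\delta_0>0$ with the following property. Let $\delta\le\delta_0$, and let $\sigma$ be a 1-Lipschitz curve on an interval of length at most $\delta$, starting at any $w$. Then the interval can be cut into at most $\delta^{-Q}$ blocks $I$, with errors $e_I$ of sum at most $CR^N\delta^2$, such that*

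$$|\Delta_I(m_i\circ\sigma)-\langle d,\Delta_I\sigma\rangle|\le e_I$$

*for all $i$ and all $d\in D_i(y)$ with $\operatorname{dist}(y,\sigma(I))\le\delta^Q$.*

*Proof.* Put $T_j=\delta^{3j+1}$. We construct sets $X_j\subset\mathbb B(w,1)$ of dimension at most $j$, definably in $(w,\delta)$. We start from $X_P=\mathbb B(w,1)$ and end with $X_{-1}=\emptyset$.

**Step 1: Sheets and good points.** Up to a remainder of dimension less than $j$, the set $X_j$ is a union of boundedly many *sheets* $\Gamma(O)$. Here $O\subset\mathbb R^j$ is open, and $\Gamma$ is a definable $C^1$ section of a coordinate projection with $\|D\Gamma\|\le P$. To obtain them, split the $j$-dimensional cells according to the largest $j\times j$ minor of the tangent plane, and decompose each piece into graphs. Cramer's rule bounds the entries of $D\Gamma$ by one.

Call $x\in O$ *good* if:

- (a) $\mathbb B(x,3T_j)\subset O$;
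- (b) $\|\partial_k\Gamma(x')-\partial_k\Gamma(x)\|\le\delta$ for all $k$ and all $x'$ in that ball;
- (c) $|\langle d-d',\partial_k\Gamma(x)\rangle|\le\delta R^N$ for all $i,k$ and all $d,d'\in D_i(\mathbb B(\Gamma(x),3PT_j))$.

For $j=0$ the sheets are points, and they are good.

**Step 2: Bad points are near a smaller set.** Let $S_k$ be the set where (a) holds but (b) or (c) fails for the index $k$. We claim that a segment in $S_k$ parallel to the $k$-th axis has length at most $CT_j/\delta$.

Let $x$ move along the segment, together with witnesses of the failure. For a witness $x'$ of (b),

$$\big(\partial_k\Gamma(x')-\partial_k\Gamma(x)\big)\dot x_k=\tfrac d{d\tau}\big(\Gamma(x')-\Gamma(x)\big)-D\Gamma(x')\tfrac d{d\tau}(x'-x).$$

For witnesses $d\in D_i(y)$ and $d'\in D_i(y')$ of (c), the chain rule gives

$$\langle d-d',\partial_k\Gamma(x)\rangle\dot x_k=\tfrac d{d\tau}\big(m_i(y)-m_i(y')\big)-\big\langle d,\tfrac d{d\tau}(y-\Gamma(x))\big\rangle+\big\langle d',\tfrac d{d\tau}(y'-\Gamma(x))\big\rangle.$$

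Divide the second identity by $R^N$. In both cases, $\delta|\dot x_k|$ is at most a constant times the speed of functions of size $O(T_j)$. Lemma B.1 with $W=x_k$ bounds the measure of each of the finitely many kinds of failure by $CT_j/\delta$. This proves the claim.

Let $X_{j-1}$ be the union of the remainder of $X_j$, the frontiers of the sheets, and the sets $\Gamma(\partial S_k)$. Its dimension is less than $j$. If $x$ is not good, then

$$\operatorname{dist}(\Gamma(x),X_{j-1})\le CT_j/\delta.\tag{11}$$

Indeed, if (a) fails, move straight to the nearest point outside $O$. If $x\in S_k$, move along the $k$-th axis until $\partial S_k$ is reached.

**Step 3: Cutting the interval.** At stage $j=0,\dots,P$ we hold at most $C\delta/T_j$ closed intervals of length at most $T_j$. On each of them, $\operatorname{dist}(\sigma,X_{j-1})\ge T_j/\delta^2$. Stage $0$ holds the whole interval.

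Take the sheets of $X_j$ in turn. From each current interval, remove the block between the first and last times at which $\sigma$ is within $\delta T_j$ of the sheet. Keep the closures of the at most two remaining pieces. Once all sheets are treated, $\operatorname{dist}(\sigma,X_j)\ge\delta T_j=T_{j+1}/\delta^2$ on what remains. Subdivide it into intervals of length at most $T_{j+1}$ to start the next stage.

Nothing remains after stage $P$, because $\sigma$ lies in $X_P$. Stage $j$ produces at most $C\delta/T_j$ blocks, so there are at most $C\delta^{-3P}\le\delta^{-Q}$ in total.

**Step 4: The error on a block.** The endpoints of a block from stage $j$ are mapped by $\sigma$ to within $2\delta T_j$ of two points $\Gamma(x),\Gamma(x')$ of one sheet. By (11), $x$ is good if $\delta_0$ is small. Moreover $\|x'-x\|\le3T_j$, and every $y$ in the statement lies in $\mathbb B(\Gamma(x),3T_j)$.

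Follow the segment $x_\tau=x+\tau(x'-x)$ for $\tau\in[0,1]$. The function $m_i(\Gamma(x_\tau))-\langle d,\Gamma(x_\tau)\rangle$ has derivative

$$\langle d_\tau-d,\,D\Gamma(x_\tau)(x'-x)\rangle,\qquad d_\tau\in D_i(\Gamma(x_\tau)).$$

By (b) and (c), this is $O(R^N\delta T_j)$. Returning to the true endpoints costs the same order. Thus $e_I=CR^N\delta T_j$ works, and the errors sum to $O(R^N\delta^2)$. □

### D.2 One Window

**Proposition D.2.** *Let $\nu_0=(3N+5)(Q+3)+N+1$. Suppose that at time $t$, an integer for SGD, we have $\mathcal L\le R^{-\nu_0}$ and $R\ge C$. Then there are an integer $k\ge1$ and $v\in V(w^t)$ such that the run stays within $\delta=R^{-3N-5}$ of $w^t$ on the window $[t,t+k]$, and its increments over the window satisfy*

$$\tau:=h\mathcal L(w^t)k\asymp R^{-4N-5},\qquad\|\Delta w-\tau v\|\le\tau R^{-4},\qquad\Delta F\ge\tau(\|v\|^2-R^{-4}).$$

*Proof.* All unmarked quantities are evaluated at $w^t$. The logarithms of $\pi_i$, $\mathcal L$ and $\lambda_i$ are Lipschitz in the margins, uniformly in $\varepsilon$. On $\mathbb B(w^t,2\delta)$ these quantities therefore vary by a factor $1+O(\delta R^N)$. Since $\omega_i\le b\bar\omega_i$, the speed of the run in this ball is at most

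$$S=2hbe^B\mathcal LR^N\le\delta^{Q+3}.$$

Take $k=\lfloor\delta/S\rfloor\ge\delta^{-Q-1}$. Then the run stays within $\delta$ of $w^t$, and $\tau\asymp\delta R^{-N}$.

Apply Lemma D.1 to the run, with time multiplied by $S$. For a block $I$, measured in the original time, put $\tau_I=h\mathcal L|I|$. Let $\bar d_{i,I}$ be the $\omega_i$-weighted mean of $d_i$ on $I$, or any of its values on $I$ if the weight vanishes. Then $v_I=\sum_i\lambda_i\bar d_{i,I}$ belongs to $V(w^t)$.

Since $\int_I\omega_i=\bar\omega_i(|I|+O(b))$, equation (1) gives

$$\sum_I\|\Delta_Iw-\tau_Iv_I\|\le C\tau\delta R^{2N}+C\delta^{-Q}h\mathcal LR^N\le C\tau\delta R^{2N}.$$

One step moves the weights by at most $S\le\delta^Q$. So the inequality of Lemma D.1 holds for every gradient used during $I$, and hence for $\bar d_{i,I}$. Therefore

$$\begin{aligned}\Delta F&=\sum_i\lambda_i\Delta m_i+O(\delta^2R^{2N})\\&=\sum_I\langle v_I,\Delta_Iw\rangle+O(\delta^2R^{2N})\\&=\sum_I\tau_I\|v_I\|^2+O(\tau\delta R^{3N}).\end{aligned}$$

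Set $v=\sum_I\tau_Iv_I/\tau\in V(w^t)$. Jensen's inequality and $\delta R^{3N}=R^{-5}$ finish the proof. □

## E Proof of Theorem 4.1

Fix $a$, $h$ and $b$. Call a window *admissible* if Proposition D.2 applies and $F\ge\max_g\varepsilon_g^{-2}$ at its start. Its starting point and the vector $v$ then come from a state.

### E.1 Learning Dynamics

In this subsection, $o(1)$ refers to $r\to\infty$ and is uniform in $\varepsilon$.

An admissible window has $F\ge\log r$. Lemma B.3 for the scale $\log\log r$ gives $\|v\|\ge(1-o(1))/r$. Proposition D.2 thus yields

$$\Delta w=\tau\big(v+o(\|v\|)\big),\qquad0<\vartheta:=\frac{\tau\|v\|^2}{\Delta F}\le1+o(1).\tag{12}$$

Within the window, $r$, $F$ and $s$ vary by $o(1)$.

Let $\psi$ be any scale. We have $\Delta U\sim\Delta F/F$. By (9), we also have $\Delta\psi=\psi'\tau(\langle v,u\rangle+o(\|v\|))$. Consequently

$$\Delta z=(1-\rho)\Delta U,\qquad\rho:=\frac{\Delta\psi}{\Delta U}=\vartheta\cdot\frac1{\|\hat v\|}\cdot\Big(\frac{\langle v,u\rangle}{\|v\|}+o(1)\Big).\tag{13}$$

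Suppose that $z$ is bounded below. By (12) and Lemma B.3, each of the three factors has absolute value at most $1+o(1)$, and the first two are positive. Hence

$$|\rho|\le1+o(1),\qquad\text{and }\rho\to1\text{ implies }\vartheta\to1\text{ and }\|\hat v-u\|\to0.\tag{14}$$

**Lemma E.1 (One-way levels).** *Let $z_*\notin\mathrm{Crit}_\psi(a)$. For $r$ large enough, an admissible window that starts with $z\ge z_*$ ends with $z\ge z_*$.*

*Proof.* Choose $\eta>0$ such that $[z_*,z_*+\eta]$ misses $\mathrm{Crit}_\psi(a)$. Since $\Delta z=o(1)$, only windows starting in this interval matter. Suppose that such windows had $\rho\ge1$ at arbitrarily large radii. By (14), a subsequence would produce a point of $\mathrm{Crit}_\psi(a)$ in the interval. So $\rho<1$ for large $r$, and $z$ increases by (13). □

### E.2 Proof of (i) and (ii)

**Step 1: A fitting run continues through admissible windows.** Set $\nu=\nu_0+2$. By Corollary C.3, there is $\nu_1\in(\nu_0+1,\nu)$ with $\log\nu_1\notin\mathrm{Crit}_{\log\log}(a)$. At the time of fitting,

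$$F\ge\nu_1\log r,\qquad F\ge\log(1/\mathcal L_*).$$

By (5), we can choose $\mathcal L_*$ so small that these inequalities start an admissible window, at a radius where Lemma E.1 applies to the level $\log\nu_1$. That lemma preserves the first inequality, and (12) preserves the second. By induction, consecutive admissible windows cover all later times.

Each has $\Delta F\ge R^{-4N-7}/C$. If $F$ were bounded, then $r$ would be bounded too, and these increments would be bounded below. So $F\to\infty$, and $r\to\infty$.

**Step 2: Selecting a scale.** For every scale, $z$ converges in $[-\infty,\infty]$. Indeed, by Lemma E.1, all but finitely many levels are eventually never crossed downward.

Suppose that all late windows had $r\|v\|>(N+1)F$. Formula (13) for the scale $\log r$ would give $\Delta\log r\le\Delta U/(N+\frac12)$. Summing would contradict $U\le N\log R$. So infinitely many windows start in $\bigcup_r\Omega_r$.

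By Lemma C.1, there is $\psi\in\Psi$ for which $z$ is bounded along a subsequence. For this scale, $z$ has a finite limit $z_\infty$. Put $\varphi=e^{\psi+z_\infty}$. Then

$$F\sim\varphi(r),\qquad F\psi'(r)\sim\varphi'(r).$$

**Step 3: Most windows approach $Z_\psi$.** Sum (13) over the windows that start with $F\in[X,2X)$. As $X\to\infty$,

$$\sum(1-\rho)\Delta U\to0,\qquad\sum\Delta U\to\log2.$$

Since $1-\rho\ge-o(1)$, it follows that $\sum|1-\rho|\Delta F=o(X)$. Summing over dyadic ranges shows that $|1-\rho|$ has Cesàro mean zero in the variable $F$.

By Markov's inequality and a diagonal argument, a nonnegative function with Cesàro mean zero tends to zero along a set of density one. There is therefore a set of *regular* windows, carrying a fraction $1-o(1)$ of the growth of $F$, along which $\rho\to1$. By (14), every limit point of $(a,z,s)$ along these windows lies in $Z_\psi$. Thus $\varphi$ is on the list, and

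$$\operatorname{dist}\big(s,\Lambda_\psi(a,z_\infty)\big)\to0\quad\text{on regular windows.}$$

**Step 4: Returning to time.** Let $\beta=\lim r\varphi'(r)$. Since $F\ge\nu_1\log r$, we have $\beta\in[\nu_1,\infty]$. If $L>0$, then $\beta=\infty$. Define

$$\Theta=F-2\log\varphi'(r).$$

By (9), $r\varphi''/\varphi'\to L-1$. By (13), $\Delta r=(1+o(1))\rho\,\Delta F/\varphi'$. Whether or not $\beta$ is finite, it follows that

$$\Delta\Theta/\Delta F=1+2\rho/\beta+o(1).$$

This ratio is eventually in $[\frac12,\frac32]$, and it tends to $\alpha=1+2/\beta$ on regular windows. In particular, regular windows have density one in $\Theta$. The duration of a window satisfies

$$h\,\Delta t=\tau e^F=(1+o(1))\,\vartheta\,\|\hat v\|^{-2}e^\Theta\,\Delta F.$$

Interpolate $\Theta$ linearly in time on each late window, and use it as a clock from some value $\Theta_0$ on. Then $h\,dt/d\Theta=e^\Theta\chi(\Theta)$, where $\chi$ is bounded and tends to $1/\alpha$ on regular windows. Integration gives

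$$h\,t\,e^{-\Theta}=\int_0^{\Theta-\Theta_0}e^{-x}\chi(\Theta-x)\,dx+o(1).$$

The right side is bounded. By Fubini's theorem, its distance from $1/\alpha$ has Cesàro mean zero. Hence

$$h\,t\,e^{-\Theta}\to1/\alpha\tag{15}$$

along a set of density one in $\Theta$, which we may take inside the regular windows.

On this set $d\log t/d\Theta=\chi/(hte^{-\Theta})\to1$, while $\log t\le\Theta+O(1)$ everywhere. The corresponding times therefore have logarithmic density one. With Step 3, this proves (i).

Now let $L>0$, so that $\alpha=1$. The function $G=(\varphi'\circ\varphi^{-1})^2$ satisfies $xG'(x)/G(x)\to2-2/L$, so it preserves asymptotic equivalence. At the times just selected, $\varphi(r)\sim F\sim\Theta\sim\log t$. Thus $\varphi'(r)^2\sim G(F)\sim G(\log t)$, and (15) gives

$$\mathcal L\sim\frac{e^{-\Theta}}{\varphi'(r)^2}\sim\frac1{h\,t\,G(\log t)}.$$

This proves (ii).

### E.3 Conclusion of the Proof

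**The second sentence of (iv).** Consider a gradient flow with $\mathcal L\to0$. Almost everywhere, $\dot w=h\mathcal Lv$ for some $v\in V(w)$, and the chain rule gives $\dot U=\|v\|\|\dot w\|/F$. At late times these data come from a state.

If $r\|v\|>(N+1)F$ held at almost every late time, integration would give $U\ge(N+1)\log r-O(1)$, contradicting (5). So the flow visits $\bigcup_r\Omega_r$ at arbitrarily late times. For a semialgebraic network, Lemma C.1 shows that $F$ is then at least a fixed positive power of $r$. Hence the run fits.

**Part (v).** We use Theorem 1.1 of Do et al. (2026b): *if $\Phi$ is a $C^1$ function on an open subset of $\mathbb R^P$, definable in an o-minimal structure, and $\sigma$ is a $C^1$ solution of $\dot\sigma=\nabla\Phi(\sigma)$ on an interval, then the preimage under $\sigma$ of any definable set is a finite union of intervals.* The trajectory need not be bounded.

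Apply this to $\Phi=-h\mathcal L$. Every definable real function of $w^t$ then has a limit in $[-\infty,\infty]$. In particular $s(w^t)$ converges, and by (i) its limit lies in $\Lambda_j$.

If $L_j>0$, let $\varrho\in[0,\infty]$ be the limit of $\|\nabla F\|^2/G(F)$. Since $\dot F=he^{-F}\|\nabla F\|^2$ and $G'/G\to0$,

$$\frac d{dt}\frac{e^F}{G(F)}\to h\varrho,\qquad\text{so}\qquad\frac{e^F}{h\,t\,G(F)}\to\varrho.$$

Step 4 shows that the last ratio tends to $1$ at almost all times, so $\varrho=1$. Then $F\sim\log t$, and (2) holds as an ordinary limit. □
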